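# OPTIMALITY CONDITIONS FOR RISK AND DEVIATION FROM A NEAREST POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the optimality theorem of Rockafellar, Uryasev and Zabarankin for lower semicontinuous deviation measures and expectation-bounded risk measures on $\mathcal L^2$. That theorem describes subgradients through the risk envelope. It also gives a condition for a minimum over a convex set, which is always sufficient and is necessary when the measure is finite everywhere.

The multiplier is obtained here by taking the element of least norm in one translated cone and dividing it by its mean. The same construction yields the envelope representation of the risk measure. Apart from the completeness of $\mathcal L^2$, the only theorem quoted is Baire's. The underlying correspondence between deviation and risk is proved as well.

**Keywords:** *deviation measures, risk measures, acceptance sets, risk envelopes, optimality conditions, least squares.*

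## 1 Introduction

A financial position can be judged by how much it varies or by how serious its losses are. Rockafellar, Uryasev and Zabarankin [11], building on Artzner, Delbaen, Eber and Heath [2], gave axioms for both kinds of judgment and showed that they determine each other. Their report culminates in its Theorem 5, which they designate as their main result on optimality. It characterizes the positions of least risk or least deviation in a convex set. That is the theorem whose proof we simplify. For the subsequent development of the theory, see [12], [13] and [6].

The proof in [11] rests on three general results of convex analysis:

1. Lower semicontinuous sublinear functionals are support functions.
2. A finite, lower semicontinuous convex functional on a Banach space is continuous [10, Corollary 8B].
3. Under continuity, a constrained minimum is certified by a subgradient whose negative is a normal [10, p. 57].

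Later accounts of risk envelopes, such as [1] and [6], likewise rely on conjugate duality. The third result is a case of the sum rule for subgradients. Its usual proof separates two convex sets in $\mathcal L^2\times\mathbb R$, one of them with interior, and then excludes a vertical hyperplane; see [4].

We use none of the three. The level sets of a risk measure are translates of a single cone, its acceptance set, so all the work can be done with that cone inside $\mathcal L^2$. We enlarge it by the feasible positions and write down the multiplier from a nearest point. What remains is to check that the constant $-1$ lies outside the closure of the enlarged cone. This takes one short paragraph for the envelope formula and one for optimality. No epigraphs, conjugates, continuity estimates, weak compactness or Hahn–Banach theorem enter.

The ingredients have a history. Combining an acceptance cone with a cone of trades is basic to the good-deal theory of Jaschke and Küchler [7] and Černý and Hodges [3]. Normalizing the residual of a least-squares approximation to the constant 1 is the known construction of the variance-optimal martingale measure; see Schweizer [14], and Czichowsky and Schweizer [5] for the approximation problem under cone constraints. Applying Baire's theorem to level sets is classical, and a general geometric treatment of subgradient calculus is given in [8]. Our contribution is the reduction of the whole optimality theorem to this one construction.

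Section 2 proves the correspondence between deviation and risk, which is Theorem 1 of [11]. Its original proof is already elementary. We shorten it by treating both directions at once, with a coherence argument found in Righi [9, Proposition 3.1], and we claim no new idea there. Section 3 contains the construction, and Section 4 deduces the optimality theorem.

## 2 Measures of Deviation and Risk

We work in $\mathcal L^2$ over an arbitrary probability space, with inner product $E[XY]$ and norm $\|X\|$. Real numbers are identified with constant random variables, and $C$ always denotes a constant. Inequalities between random variables hold almost surely, and $\inf X$ is the essential infimum. The definitions are those of [11].

**Definition 1** (deviation measures). *A deviation measure is a functional $\mathcal D:\mathcal L^2\to[0,\infty]$ such that*

(D1) $\mathcal D(X+C)=\mathcal D(X)$,

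(D2) $\mathcal D(0)=0$ *and* $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ *for* $\lambda>0$,

(D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$,

(D4) $\mathcal D(X)\ge0$, *with equality exactly when $X$ is constant.*

**Definition 2** (risk measures). *An expectation-bounded risk measure is a functional $\mathcal R:\mathcal L^2\to(-\infty,\infty]$ such that*

(R1) $\mathcal R(X+C)=\mathcal R(X)-C$,

(R2) $\mathcal R(0)=0$ *and* $\mathcal R(\lambda X)=\lambda\mathcal R(X)$ *for* $\lambda>0$,

(R3) $\mathcal R(X+X')\le\mathcal R(X)+\mathcal R(X')$,

(R4) $\mathcal R(X)\ge-EX$, *with equality exactly when $X$ is constant.*

*It is coherent if, in addition,*

(R5) $\mathcal R(X)\le\mathcal R(X')$ *whenever* $X\ge X'$.

**Theorem 1** (pairing of deviation with risk). *The formulas*

(a) $\mathcal D(X)=\mathcal R(X-EX)$,

(b) $\mathcal R(X)=\mathcal D(X)-EX$

*define mutually inverse bijections between expectation-bounded risk measures and deviation measures. Moreover, $\mathcal R$ is coherent if and only if*

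(D5) $\mathcal D(X)\le EX-\inf X$ *for all $X$.*

**Proof.** Formula (b) is a bijection of the set of all functionals $\mathcal L^2\to(-\infty,\infty]$ onto itself. Since $E$ is finite and linear with $EC=C$, substituting (b) in R1, R2, R3, R4 and cancelling the expectations gives exactly D1, D2, D3, D4. The inverse is (a), because $\mathcal R(X-EX)=\mathcal R(X)+EX$ under R1.

Condition D5 now reads $\mathcal R(X)\le-\inf X$. This follows from R5 by comparing $X$ with the constant $\inf X$, there being nothing to prove when $\inf X=-\infty$. Conversely, for $X\ge X'$ it gives $\mathcal R(X-X')\le0$, whence $\mathcal R(X)\le\mathcal R(X')$ by R3. □

## 3 Acceptance Sets and Risk Envelopes

From here on, $\mathcal R$ is an expectation-bounded risk measure that is *lower semicontinuous*, meaning that every set $\{X\mid\mathcal R(X)\le C\}$ is closed. Coherence is not assumed, and finiteness is assumed only where stated.

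**Definition 3** (acceptance set and envelope). *The acceptance set and the risk envelope of $\mathcal R$ are*

$$\mathcal A=\{X\in\mathcal L^2\mid\mathcal R(X)\le0\},\qquad \mathcal Q=\{Q\in\mathcal L^2\mid -E[XQ]\le\mathcal R(X)\text{ for all }X\}.$$

The axioms make $\mathcal A$ a closed convex cone that contains $1$, with $EA\ge0$ for every $A\in\mathcal A$. By R1, it contains $Z+\mathcal R(Z)$ whenever $\mathcal R(Z)<\infty$.

Given a nonempty convex set $\mathcal X\subset\mathcal L^2$ and a real number $m$, we look for a single $Q\in\mathcal Q$ under which every position in $\mathcal X$ has expected loss at least $m$. To find it, put

$$\mathcal K=\mathcal K(\mathcal X,m)=\{A-t(X+m)\mid A\in\mathcal A,\ X\in\mathcal X,\ t\ge0\}.$$

The nonnegative multiples of the elements of a convex set form a convex cone. Hence $\mathcal K$ is a convex cone containing $\mathcal A$, and so is its closure $\overline{\mathcal K}$.

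**Proposition 1** (envelope elements from nearest points). *The set $1+\overline{\mathcal K}$ has an element $V$ of least norm. If $-1\notin\overline{\mathcal K}$, then $EV\ge\|V\|^2>0$, and $Q=V/EV$ satisfies*

$$Q\in\mathcal Q,\qquad EQ=1,\qquad -E[XQ]\ge m\ \text{ for all }X\in\mathcal X.\tag{1}$$

**Proof.** We recall the standard nearest-point argument. Let $d$ be the infimum of the norm on the closed convex set $1+\overline{\mathcal K}$, and choose $U_k$ in that set with $\|U_k\|\to d$. Midpoints have norm at least $d$, so the parallelogram law gives

$$\|U_j-U_k\|^2\le2\|U_j\|^2+2\|U_k\|^2-4d^2\to0.$$

The limit $V$ has least norm. For any $U\in1+\overline{\mathcal K}$ we have $\|V+s(U-V)\|^2\ge\|V\|^2$ when $0\le s\le1$, and therefore $E[(U-V)V]\ge0$.

If $-1\notin\overline{\mathcal K}$, then $V\ne0$. The choice $U=1$ gives $EV\ge\|V\|^2>0$, so $Q$ is well defined and $EQ=1$. The choice $U=V+K$ gives $E[KQ]\ge0$ for every $K\in\mathcal K$. Taking $K=Z+\mathcal R(Z)$ for each $Z$ of finite risk shows that $Q\in\mathcal Q$. Taking $K=-(X+m)$ gives the last assertion in (1). □

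**Proposition 2** (two cases in which the construction applies). *One has $-1\notin\overline{\mathcal K}$ in each of the following cases:*

(a) *$\mathcal X$ consists of one point $X$, and $\mathcal R(X)>m$;*

(b) *$\mathcal R$ is finite everywhere, and $\mathcal R(X)\ge m$ for all $X\in\mathcal X$.*

**Proof.** Suppose that $-1\in\overline{\mathcal K}$.

(a) With $W=X+m$, there are $A_k\in\mathcal A$ and $t_k\ge0$ such that $1+A_k-t_kW\to0$. Since $EA_k\ge0$, taking expectations shows that $t_kEW\ge\frac12$ for large $k$, so these $t_k$ are bounded away from $0$. Dividing by $t_k$, we get $(1+A_k)/t_k\to W$. Then $W\in\mathcal A$, which contradicts $\mathcal R(W)=\mathcal R(X)-m>0$.

(b) Because $\mathcal R$ is finite, the closed sets $\mathcal A-n=\{Z\mid\mathcal R(Z)\le n\}$, $n=1,2,\dots$, cover $\mathcal L^2$. They all lie in the convex cone $\overline{\mathcal K}$, so $\mathcal K$ is dense. By Baire's theorem, when countably many closed sets cover a nonempty complete metric space, one of them has an interior point. Thus $\mathcal A$ has an interior point, and the dense set $\mathcal K$ must meet $-1-\mathcal A$. We obtain $A-t(X+m)=-1-A'$ for some $A,A'\in\mathcal A$, $X\in\mathcal X$ and $t\ge0$. This is impossible, since it gives

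$$0\le t\,[\mathcal R(X)-m]=\mathcal R\big(t(X+m)\big)=\mathcal R(A+A'+1)\le-1.\qquad\square$$

By case (a) and Proposition 1, for every $X$ and every real $m<\mathcal R(X)$ there is a $Q\in\mathcal Q$ with $-E[XQ]\ge m$. Together with the definition of $\mathcal Q$, this proves the envelope formula

$$\mathcal R(X)=\sup_{Q\in\mathcal Q}\{-E[XQ]\}\quad\text{for all }X\in\mathcal L^2,\tag{2}$$

including those $X$ for which $\mathcal R(X)=\infty$.

## 4 Conditions for Least Risk or Deviation

The subgradients of a functional $\mathcal F$ at $X^*$, and the normals to a convex set $\mathcal X$ at $X^*\in\mathcal X$, form the sets

$$\begin{aligned}
\partial\mathcal F(X^*)&=\{Y\in\mathcal L^2\mid\mathcal F(X)\ge\mathcal F(X^*)+E[(X-X^*)Y]\text{ for all }X\in\mathcal L^2\},\\
N_{\mathcal X}(X^*)&=\{Y\in\mathcal L^2\mid E[(X-X^*)Y]\le0\text{ for all }X\in\mathcal X\}.
\end{aligned}$$

The next result is Theorem 5 of [11]. The set $\mathcal X$ is assumed there to be closed, but we shall not need this.

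**Theorem 2** (subgradients and optimality). *Let $\mathcal R$ be a lower semicontinuous, expectation-bounded risk measure, with deviation measure $\mathcal D$ and risk envelope $\mathcal Q$. Write $\mathcal Q_X=\operatorname{argmin}_{Q\in\mathcal Q}E[XQ]$. For every $X\in\mathcal L^2$,*

$$\begin{aligned}
\partial\mathcal R(X)&=\{-Q\mid Q\in\mathcal Q_X\}=\{-Q\mid Q\in\mathcal Q,\ \mathcal R(X)=-E[XQ]\},\\
\partial\mathcal D(X)&=\{Y\mid1-Y\in\mathcal Q_X\}=\{Y\mid1-Y\in\mathcal Q,\ \mathcal D(X)=E[XY]\}.
\end{aligned}$$

*In particular, $Y\in\partial\mathcal D(X)$ if and only if $Y-1\in\partial\mathcal R(X)$. Now let $\mathcal X\subset\mathcal L^2$ be convex, and let $X^*\in\mathcal X$.*

(a) *If some $Q^*\in N_{\mathcal X}(X^*)$ has $-Q^*\in\partial\mathcal R(X^*)$, then $X^*$ minimizes $\mathcal R$ over $\mathcal X$. The converse holds when $\mathcal R$ is finite everywhere.*

(b) *If some $Y^*\in\partial\mathcal D(X^*)$ has $-Y^*\in N_{\mathcal X}(X^*)$, then $X^*$ minimizes $\mathcal D$ over $\mathcal X$. The converse holds when $\mathcal D$ is finite everywhere.*

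**Proof.** *Subgradients.* Let $Y=1-Q$. Each of the conditions $-Q\in\partial\mathcal R(X)$ and $Y\in\partial\mathcal D(X)$ says that $X$ minimizes over $\mathcal L^2$ the functional

$$\mathcal G(Z)=\mathcal R(Z)+E[ZQ]=\mathcal D(Z)-E[ZY].$$

By R2, the infimum of $\mathcal G$ is $0$ if $Q\in\mathcal Q$ and $-\infty$ otherwise. So $X$ is a minimizer exactly when $Q\in\mathcal Q$ and $\mathcal G(X)=0$. By (2), that is the same as $Q\in\mathcal Q_X$. This proves all the subgradient formulas.

*Sufficiency.* Let $\mathcal F$ be $\mathcal R$ or $\mathcal D$. If $Y\in\partial\mathcal F(X^*)$ and $-Y\in N_{\mathcal X}(X^*)$, then every $X\in\mathcal X$ satisfies

$$\mathcal F(X)\ge\mathcal F(X^*)+E[(X-X^*)Y]\ge\mathcal F(X^*).$$

*Necessity in* (a). Apply Propositions 2(b) and 1 with $m=\mathcal R(X^*)$. They give $Q^*\in\mathcal Q$ such that

$$-E[XQ^*]\ \ge\ \mathcal R(X^*)\ \ge\ -E[X^*Q^*]\quad\text{for all }X\in\mathcal X,$$

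where the second inequality comes from the definition of $\mathcal Q$. Comparing the outer terms gives $Q^*\in N_{\mathcal X}(X^*)$. Setting $X=X^*$ forces equality throughout, so $-Q^*\in\partial\mathcal R(X^*)$.

*Necessity in* (b). Let $m=\mathcal D(X^*)$. By Theorem 1, $\mathcal R$ is finite everywhere and is at least $m$ on the convex set $\{X-EX\mid X\in\mathcal X\}$. Apply the same two propositions to this set to get $Q\in\mathcal Q$, and put $Y^*=1-Q$. Since $EQ=1$, we have $-E[(X-EX)Q]=E[XY^*]$ for every $X$. Therefore

$$E[XY^*]\ \ge\ \mathcal D(X^*)=\mathcal R(X^*-EX^*)\ \ge\ E[X^*Y^*]\quad\text{for all }X\in\mathcal X.$$

As before, it follows that $-Y^*\in N_{\mathcal X}(X^*)$ and $Y^*\in\partial\mathcal D(X^*)$. □

This completes the proof of the optimality theorem. We add a by-product, parallel to the minimum-variance property in [14]. It identifies the multiplier that the construction selects, and it decides whether a multiplier exists when $\mathcal R$ can take the value $\infty$.

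**Proposition 3** (the multiplier of least variance). *Let $\mathcal R$ be as in Theorem 2, let $\mathcal X$ be convex, and let $X^*\in\mathcal X$ have $m=\mathcal R(X^*)<\infty$. Take $V$ as in Proposition 1. A multiplier $Q^*$ as in Theorem 2(a) exists if and only if $V\ne0$. In that case $V/EV$ is a multiplier of least variance, and its variance is $\|V\|^{-2}-1$.*

**Proof.** Any multiplier $Q^*$ lies in $\mathcal Q$, and testing the definition of $\mathcal Q$ at $X=\pm1$ gives $EQ^*=1$. It also satisfies $E[AQ^*]\ge0$ on $\mathcal A$ and $-E[XQ^*]\ge-E[X^*Q^*]=m$ on $\mathcal X$. Hence $E[KQ^*]\ge0$ on $\overline{\mathcal K}$, and so $E[VQ^*]\ge1$. Thus $V\ne0$ and $\|Q^*\|\ge1/\|V\|$.

Conversely, if $V\ne0$, then $-1\notin\overline{\mathcal K}$. Proposition 1 and the argument for necessity in (a) show that $V/EV$ is a multiplier. Its norm is at most $1/\|V\|$, because $EV\ge\|V\|^2$. All multipliers have mean $1$, so the assertions about variance follow. □

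**Example 1** (worst-case risk). *Let $\mathcal R(X)=-\inf X$ and $\mathcal X=\{X^*\}$, with $m=-\inf X^*$ finite. Then $V$ is the indicator of the event $\{X^*=\inf X^*\}$. Consequently, $\partial\mathcal R(X^*)$ is nonempty exactly when this event has positive probability, in agreement with* [11, Example 19].

**Detail.** Here $\mathcal A=\{X\mid X\ge0\}$. Put $W=X^*-\inf X^*\ge0$. Every element of $1+\overline{\mathcal K}$ is at least $1$ on $\{W=0\}$. On the other hand, the elements $\max\{1-tW,0\}$ of $1+\mathcal K$ converge in $\mathcal L^2$ to the indicator of that event as $t\to\infty$, by dominated convergence. This identifies $V$. Since $N_{\mathcal X}(X^*)=\mathcal L^2$, Proposition 3 gives the conclusion. □

## 5 Conclusions

For lower semicontinuous, expectation-bounded risk measures on $\mathcal L^2$, one least-squares problem supplies both the risk envelope representation and, when the measure is finite everywhere, the multipliers for minimization over a convex set. Deviation measures are handled by centering the feasible set. The optimality theorem of [11] thus follows in full from the parallelogram law and one application of Baire's theorem.
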